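# Exact selection thresholds for the maximum ratio criterion in rank-based feature screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum ratio criterion chooses the size of a screened model by cutting the ordered marginal utilities at their largest relative drop. This paper asks whether noise alone can produce such a drop, for the mean-variance index and the rank distance correlation used by Xia and Tang (2023). Suppose that $q\to\infty$ continuous noise features are jointly independent of the response, and that $\log q\le n/\log^{13}n$. Suppose also that their mutual dependence is moderate, as in a Gaussian copula with largest eigenvalue $q^{o(1)}$. We show that all ratios of adjacent noise utilities tend to one simultaneously, down to the smallest utility. The criterion therefore needs no upper limit on the model size, and we determine its region of consistency apart from the boundary. For $q^{o(1)}$ equally strong signals and a fully observed response, the threshold for the squared rank distance correlation is $180\log q/(\pi^4n)$. Averaging adjacent utilities before taking ratios can only shrink the region. The main tool is the logarithmic lower tail of the rank distance correlation, obtained with its exact constant in a range that is optimal up to logarithmic factors.

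**Key words and phrases:** Distance correlation, Maximum ratio criterion, Mean-variance index, Small ball probability, Ultrahigh dimensional data.

## 1. Introduction

When the number $p$ of candidate predictors is far larger than the sample size $n$, it is usual to rank the predictors by a marginal utility and retain the leading ones. Many utilities are available. For example, Fan and Lv (2008) used the Pearson correlation, Li, Zhong and Zhu (2012) used the distance correlation, Zhong et al. (2016) made the latter robust by a rank transformation, and Cui, Li and Zhong (2015) used the mean-variance index.

Each of these procedures needs a rule for the number of predictors to retain. Huang, Li and Wang (2014) proposed cutting where the ratio of adjacent ordered utilities is largest, and Ni and Fang (2016) modified the search. Xia and Tang (2023) studied responses missing at random, screening first by the mean-variance index and then by the rank distance correlation. They replaced adjacent utilities by sums of two adjacent utilities. Their criterion (2.9) searches the whole list, whereas their implementation stops at a user-specified limit $d_{\max}$.

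All these rules presume that no large ratio occurs inside the noise. Roy et al. (2022) proved exact screening for a ratio rule based on energy distances, but under an assumption on the noise ratios, which they checked numerically and described as difficult to verify. For rank utilities, the top of the noise is fairly well understood. For instance, Drton, Han and Shi (2020) obtained Gumbel limits for maxima of Hoeffding-type statistics when $\log p$ is a small power of $n$, and Gao and Zhao (2011) gave moderate deviations for the empirical copula.

The bottom of the noise is governed by the probability that a utility is unusually small. This probability is known for the Gaussian limits (Anderson and Darling, 1952; Karol', Nazarov and Nikitin, 2008), and Mogul'skii (1974) treated small deviations of random walks. We know of no corresponding result for the rank distance correlation at exponentially small probabilities. At probability $e^{-K}$, strong approximation bounds have error about $K/\sqrt n$, while the relevant ball has radius about $K^{-1/2}$. That route therefore stops near $\log p=n^{1/3}$.

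This paper makes the following contributions, under the conditions of Section 3. First, both tails of both utilities are determined down to probabilities $\exp(-n/\log^{13}n)$. Second, moderately dependent noise is shown to have no gaps anywhere. Third, the upper part of the noise is shown to have no gaps under arbitrary dependence among the noise features. Fourth, these facts give the asymptotic success regions of the original and the modified criteria, and show that the former contains the latter.

Section 2 describes the utilities and the criteria. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Feature screening approach

### 2.1. Two rank utilities

Let $R_{ik}$ be the rank of $X_{ik}$ among $X_{1k},\dots,X_{nk}$. We index the two screening steps by $r\in\{1,2\}$.

For $r=1$, the *response vector* consists of the missingness indicators $\delta_1,\dots,\delta_n$, and $\hat\omega_k$ is the sample mean-variance index. Put $a_i=(\delta_i-\bar\delta)/\{\bar\delta(1-\bar\delta)\}^{1/2}$.

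For $r=2$, the response vector consists of the ranks $R_1,\dots,R_n$ of the responses, and $\hat\omega_k$ is the squared sample distance correlation of the pairs $(R_{ik},R_i)$. Put $a_i=1$. If some responses are missing, we rank them after imputation and break ties at random. With no missing responses, $\hat\omega_k$ is exactly the statistic (2.2) of Xia and Tang (2023).

For $u\in\{1,\dots,n\}^r$, define
$$
D_k(u)=\sum_{i=1}^n\Big\{I(R_{ik}\le u_1)-\frac{u_1}{n}\Big\}c_i(u),\qquad W_k=\frac1{n^{r+1}}\sum_uD_k(u)^2, \tag{2.1}
$$
where $c_i(u)=a_i$ for $r=1$ and $c_i(u)=I(R_i\le u_2)-u_2/n$ for $r=2$. Then
$$
n\hat\omega_k=W_k\quad(r=1),\qquad n\hat\omega_k=\{90+O(n^{-1})\}W_k\quad(r=2), \tag{2.2}
$$
where the factor in braces depends only on $n$. The first identity is a rearrangement of the definition. The second follows from $\mathrm{dcov}^2(X,Y)=4\iint(F_{XY}-F_XF_Y)^2\,dx\,dy$ and $\int_0^1\int_0^1\{\min(u,v)-uv\}^2\,du\,dv=1/90$.

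### 2.2. The selection of the model size

Order the utilities as $\hat\omega_{(1)}\ge\dots\ge\hat\omega_{(p)}$. For a fixed integer $h\ge1$ and a positive sequence $y$, write
$$
\rho_k(y)=\frac{y_k+\dots+y_{k+h-1}}{y_{k+1}+\dots+y_{k+h}},\qquad 
\hat d=\arg\max_{1\le k\le d_{\max}}\rho_k(\hat\omega_{(1)},\hat\omega_{(2)},\dots). \tag{2.3}
$$
Let $\hat{\mathcal A}_h$ contain the $\hat d$ leading features. The original criterion has $h=1$, and that of Xia and Tang (2023) has $h=2$. The choice $d_{\max}=p-h$ imposes no limit.

## 3. Theoretical properties

Split the features into a noise set $\mathcal N$ of size $q$ and a signal set $\mathcal A$ of size $s=p-q$. Limits are taken as $n,q\to\infty$. We use the following conditions.

**(C1)** The rows $(X_{ik})_{k\in\mathcal N}$, $i=1,\dots,n$, are independent and identically distributed with continuous marginals. Together they are independent of the response vector.

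**(C2)** If $r=1$, then $c_0\le\bar\delta\le1-c_0$ for a constant $c_0>0$.

**(C3)** For some $\Delta=\Delta_n\ge1$ and all nonnegative measurable functions $f_k$,
$$
E\prod_{k\in\mathcal N}f_k(X_{1k})\le\prod_{k\in\mathcal N}\{Ef_k(X_{1k})^\Delta\}^{1/\Delta}.
$$

Condition (C1) allows any imputation, provided that the noise features are independent of the variables it uses. Under (C1) and (C2), probabilities are conditional on the response vector. Condition (C3) holds if $\mathcal N$ can be split into $\Delta$ groups, each consisting of independent features, by Hölder's inequality. It also holds for a Gaussian copula whose correlation matrix has largest eigenvalue at most $\Delta$ (Chen, Dafnis and Paouris, 2015, Theorem 1). For correlations $0.5^{|j-k|}$ among the noise features, one may take $\Delta=3$.

Define
$$
I_1(x)=\frac1{8x},\qquad I_2(x)=\frac{\log^2(1/x)}{8\pi^2x}.
$$

**Theorem 1.** *Suppose that (C1) and (C2) hold. Let $k\in\mathcal N$, and let $x=x_n$ satisfy $n^{-1}\log^{12}n\le x\le n/\log^{12}n$. Then*
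$$
-\log\Pr(W_k\le x)\sim I_r(x)\ \text{ if }x\to0,\qquad -\log\Pr(W_k>x)\sim\frac{\pi^{2r}x}{2}\ \text{ if }x\to\infty.
$$

The essential new case is the lower tail for $r=2$. There $nW_k$ is the squared $L_2$ discrepancy of a uniform random permutation. By Roth (1954), every permutation has $W_k\ge c\log n/n$ for large $n$. Thus the Gaussian formula remains valid to within a logarithmic factor of the level at which the probability becomes zero.

Let $W_{(1)}\ge\dots\ge W_{(q)}$ be the ordered noise statistics, and put
$$
w_+=\frac{2\log q}{\pi^{2r}},\qquad w_-=\frac{(\log\log q)^{2r-2}}{8\pi^{2r-2}\log q}.
$$

**Theorem 2.** *Suppose that (C1)–(C3) hold, $\log q\le n/\log^{13}n$, and $\Delta\le q^{1-\vartheta+o(1)}$ for a constant $\vartheta\in(0,1]$. Then*
$$
\max_{1\le j<q}\frac{W_{(j)}}{W_{(j+1)}}\le\frac1\vartheta+o_p(1).
$$
*If $\vartheta=1$, then also $W_{(1)}/w_+\to1$ and $W_{(q)}/w_-\to1$ in probability.*

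**Remark 1.** The conclusion depends on the utility. For squared Pearson correlations with independent Gaussian noise features, the ratio of the two smallest values converges in law to $U^{-2}$, with $U$ uniform on $(0,1)$. This is because the absolute correlation has a density that is flat at zero. Some restriction on dependence is also needed, as is seen when all noise features are copies of two independent variables.

At the top of the noise, neither the dependence nor the dimension has to be restricted.

**Theorem 3.** *Suppose that (C1) and (C2) hold. There is a constant $C$, depending only on $c_0$, with the following property. For all $n,q\ge2$, $A>0$ and $0<\epsilon\le1$, with probability at least $1-C/(\epsilon^3A)$,*
$$
W_{(j)}/W_{(j+1)}\le1+\epsilon\quad\text{for every }j<q\text{ with }W_{(j)}\ge A.
$$

To describe the selected set, let $y_1\ge\dots\ge y_s$ be the signal utilities divided by the largest noise utility, and put $y_k=1$ for $k>s$. Define the margin
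$$
\Gamma_h(y)=\rho_s(y)\big/\max_{k\ne s}\rho_k(y).
$$

**Theorem 4.** *Suppose that (C1)–(C3) hold, $1\le s\le d_{\max}\le p-h$, and one of the following holds:*

*(a) $\log q\le n/\log^{13}n$ and $\Delta=q^{o(1)}$;*

*(b) $d_{\max}=o(q)$ and $\Delta=o(q)$.*

*Then, for every $\epsilon>0$,*
$$
\Pr\{\Gamma_h(y)>1+\epsilon,\ \hat{\mathcal A}_h\ne\mathcal A\}\to0,\qquad \Pr\{\Gamma_h(y)<1-\epsilon,\ \hat{\mathcal A}_h=\mathcal A\}\to0.
$$
*Moreover, $\Gamma_{h+1}(y)>1$ implies $\Gamma_h(y)>1$.*

In case (a), the limit $d_{\max}$ is unnecessary. In case (b), a generous limit lets the criterion adapt to the unknown height of strongly dependent noise. In both cases, a longer window cannot enlarge the success region.

For a population version, let $\omega_k$ be the population utility. Put $b_n=2\log q/(\pi^2n)$ for $r=1$ and $b_n=180\log q/(\pi^4n)$ for $r=2$.

**Corollary 1.** *Consider case (a) of Theorem 4, with independent and identically distributed observations and continuous features. For $r=1$, replace (C2) by the condition that $\Pr(\delta=1)$ is bounded away from 0 and 1. For $r=2$, let the response be continuous and fully observed. Suppose that $s=q^{o(1)}$ and $\liminf\min_{k\in\mathcal A}\omega_k/b_n>0$.*

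*(i) Theorem 4 holds with $y_1,\dots,y_s$ replaced by the ordered values of $\omega_k/b_n$, $k\in\mathcal A$.*

*(ii) If $\omega_k/b_n\to c$ uniformly over $\mathcal A$, then $\Pr(\hat{\mathcal A}_h=\mathcal A)$ tends to 1 for $c>1$ and to 0 for $c<1$.*

*(iii) For $0<c<1$, there are $p$ such models, with $s=1$ and $\Delta=1$, over which every procedure has average success probability at most $c+o(1)$.*

**Remark 2.** Theorem 2 also justifies a rule that is unaffected by the spread of the signals. Fix $\lambda>1/\vartheta$, and cut at the *last* $k$ for which $\hat\omega_{(k)}/\hat\omega_{(k+1)}>\lambda$. Select nothing if there is no such $k$. Under the conditions of Theorem 2, outside an event of vanishing probability, this rule selects $\mathcal A$ whenever $y_s>\lambda$, and it selects nothing when $s=0$.

## 4. An example

In the setting of Corollary 1, take two signals whose utilities, divided by $b_n$, tend to $c_1\ge c_2>1$. For $h=1$ the competing ratios are $c_1/c_2$ and $c_2$. For $h=2$ they are $(c_1+c_2)/(c_2+1)$ and $(c_2+1)/2$. This gives the following limits.

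| Rule | Success probability tends to 1 | Success probability tends to 0 |
|---|---|---|
| Original, $h=1$ | $c_1<c_2^2$ | $c_1>c_2^2$ |
| Modified, $h=2$ | $c_1<(c_2^2+1)/2$ | $c_1>(c_2^2+1)/2$ |
| Remark 2 | $c_2>\lambda$ | $c_2<\lambda$ |

For $(c_1,c_2)=(3,2)$, the original criterion retains both signals and the modified criterion loses the weaker one. The inclusion in Theorem 4 is therefore strict for $h=1$.

This does not conflict with the simulations of Xia and Tang (2023). Their inactive predictors are correlated with the active ones, so their target is smaller than the set of marginally dependent features.

## 5. Conclusions

For the two rank utilities, moderately dependent noise fills the whole range from $w_-$ to $w_+$ without relative gaps. The maximum ratio criterion then behaves as if every noise utility were equal to the largest one, and this determines its selection threshold.

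The selection results are asymptotic, and no finite-sample comparison is attempted here. We do not know whether the bound $1/\vartheta$ in Theorem 2 is attained when $\vartheta<1$. We also leave open the behavior on the boundary $\Gamma_h=1$.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $q$. We use the inequality of Freedman (1975): a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2v+2bz)\}$.

The proof of the lower tail follows the control interpretation of relative entropy (Boué and Dupuis, 1998), and uses the sequential coupling of Marton (1986). Its feedback sampler is related to the discrepancy algorithms of Dwivedi et al. (2019) and Alweiss, Liu and Sawhney (2021). The resampling idea in the proof of Theorem 3 is familiar from Gaussian fields; see Ding, Eldan and Zhai (2015).

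### A.1. Reduction to independent sums

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]^r$, with joint law $P$. Let $W$ be the statistic (2.1) computed from their coordinate ranks. It has the law of $W_k$ for $k\in\mathcal N$. The weights satisfy $|a_i|\le C$ and $\sum_ia_i^2=n$, and $\sum_ia_i=0$ when $r=1$. Put
$$
\tilde D(u)=\sum_ia_i\prod_{j\le r}\{I(U_{ij}\le u_j)-u_j\},\qquad \tilde W=n^{-1}\int\tilde D(u)^2\,du.
$$
For $m\in\{1,2,\dots\}^r$, let
$$
|m|=\prod_jm_j,\qquad \lambda_m=\pi^{-2r}|m|^{-2},\qquad \phi_m(u)=\prod_j\sqrt2\cos(\pi m_ju_j).
$$
The $\phi_m$ are orthonormal, have mean zero, and are bounded by 2. Expanding $\tilde D$ in the sine basis gives
$$
\tilde W=n^{-1}\sum_m\lambda_mS_m^2,\qquad S_m=\sum_ia_i\phi_m(U_i). \tag{A.1}
$$

Call a law $Q$ of $(U_1,\dots,U_n)$ *regular* if the conditional density of each $U_i$ given the past is uniformly $1+O(1/\log n)$ and, when $r=2$, has uniform marginals. In particular, $P$ is regular.

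**Lemma 1.** *There is an event $\mathcal E$, independent of $W$ under $P$, such that $Q(\mathcal E)\to1$ for every regular sequence $Q$. Uniformly on $\mathcal E$,*
$$
W^{1/2}=\{1+o(1)\}\tilde W^{1/2}+O(n^{-1/2}\log^2n). \tag{A.2}
$$

*Proof.* Divide $[0,1]$ into $\ell=\lfloor n/\log^2n\rfloor$ equal intervals. Let $\hat F_j$ be the empirical distribution function of coordinate $j$. The event $\mathcal E$ requires that each $\hat F_j$ give each interval a mass within a factor $1\pm(\log n)^{-1/4}$ of $1/\ell$. When $r=2$, it also requires $\sup_u|\hat F_j(u)-u|\le n^{-1/2}\log n$ for $j=1,2$. This event depends only on the order statistics, so it is independent of the ranks under $P$.

Under a regular $Q$, Freedman's inequality bounds the failure probability for each interval by $2\exp(-c\log^{3/2}n)$. When $r=2$, each coordinate sequence is an independent uniform sample under $Q$, so the second requirement also holds with probability tending to one.

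Put $\bar D=\tilde D$ for $r=1$, and $\bar D(u)=\tilde D(u)-n\prod_j\{\hat F_j(u_j)-u_j\}$ for $r=2$. Then $\bar D(u)$ is $D$ evaluated at $(n\hat F_j(u_j))_{j\le r}$, and
$$
nW=\int\bar D^2\,d\hat F_1\cdots d\hat F_r.
$$
The function $D$ changes by $O(1)$ per lattice step. Hence, on $\mathcal E$, both $\bar D$ and $\tilde D$ are uniformly within $O(\log^2n)$ of one function that is constant on each of the $\ell^r$ cells. The $L_2$ norms of that function under the two measures agree up to a factor $1+o(1)$. This proves (A.2). ∎

By (A.1), the central limit theorem and $\sum_m\lambda_m<\infty$, both $\tilde W$ and $W$ converge in law to $\sum_m\lambda_mZ_m^2$, with independent standard normal $Z_m$. This limit gives positive mass to every open interval in $(0,\infty)$.

We also need a change of measure. Write $\mathrm{KL}(Q)=E_Q\log(dQ/dP)$. For regular $Q$, a random variable $f\ge0$ and an event $G$ with $Q(G)>0$,
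$$
\log E_P(e^{-f};G)\ge\log Q(G)-\frac{E_Q(f;G)+\mathrm{KL}(Q)+1}{Q(G)}. \tag{A.3}
$$
This is Jensen's inequality under $Q(\cdot\mid G)$, together with $E_Q\{\log(dQ/dP)\}^-\le1$. We compute $\mathrm{KL}(Q)$ by the chain rule, using
$$
\int(1+f)\log(1+f)=\{\tfrac12+o(1)\}\int f^2\quad\text{when }\int f=0\text{ and }\|f\|_\infty\to0.
$$

### A.2. Proof of Theorem 1

The arguments below remain valid when $x$ is multiplied by a positive constant. In Steps 1–4, $x\to0$.

**Step 1. Choice of coefficients.** Define $J\to\infty$, $K$ and $t$ by
$$
K=J(\log J)^{r-1},\qquad x=\frac{\pi^{1-2r}K}{2J^2},\qquad t=\frac{\pi^{2r}J^2}{2}.
$$
Then $tx=\pi K/4\sim I_r(x)$. Also $J\le Cn/\log^{11}n$ and $K\le Cn/\log^{10}n$. Put
$$
\alpha_m=\min\Big\{\frac{J^2}{|m|^2},\frac{J\log^2n}{|m|}\Big\}I(|m|\le n),\qquad \beta_m=\frac{\alpha_m}n,\qquad\kappa=\sum_m\beta_m.
$$
Since $\sum_{|m|\le z}|m|^{-1}\le(1+\log z)^r$ for $z\ge1$,
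$$
\kappa\le CJ\log^4n/n=O(\log^{-7}n),\qquad \kappa\sqrt{nK}=o(K). \tag{A.4}
$$
We claim that
$$
\sum_m\log(1+\alpha_m)\sim\pi K,\qquad\sum_m\frac{\alpha_m}{1+\alpha_m}\sim\frac{\pi K}2,\qquad\sum_m\frac{\lambda_m}{1+\alpha_m}\sim x. \tag{A.5}
$$

Indeed, $K^{-1}\#\{m:|m|\le zJ\}$ tends to $z$ and is at most $Cz(1+\log^+z)$. Integration by parts and dominated convergence give
$$
K^{-1}\sum_mf(|m|/J)\to\int_0^\infty f(z)\,dz
$$
for $f(z)=\log(1+z^{-2})$ and $f(z)=(1+z^2)^{-1}$. The two integrals equal $\pi$ and $\pi/2$. This proves (A.5) with $J^2/|m|^2$ in place of $\alpha_m$.

The two sets of coefficients differ only where $|m|/J<\log^{-2}n\to0$ or $|m|/J>n/J\to\infty$. By the same domination, these indices are negligible in the first two sums, and the large indices are negligible in the third. The small indices contribute to the third sum at most
$$
\frac{C}{J\log^2n}\sum_{|m|\le J}\frac1{|m|}=O(x/\log n).
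$$
This proves (A.5).

Next, for $0\le i\le n$, define
$$
g_{im}=\frac{\beta_m}{1+\beta_m\sum_{l>i}a_l^2},\qquad v_{im}=\sum_{l\le i}a_l^2g_{lm}^2,\qquad v_i=\sum_mv_{im}.
$$
Then $g_{im}\le g_{nm}=\beta_m$, $g_{0m}=\beta_m/(1+\alpha_m)$, and
$$
g_{im}-g_{i-1,m}=a_i^2g_{im}g_{i-1,m}. \tag{A.6}
$$
For $|m|\le n$, it follows that $g_{im}/g_{i-1,m}=1+a_i^2g_{im}=1+O(\kappa)$. Telescoping gives
$$
v_{im}=\{1+O(\kappa)\}(g_{im}-g_{0m}),\qquad \sum_ia_i^2g_{im}=\{1+O(\kappa)\}\log(1+\alpha_m).
$$
Hence $v_n=O(\kappa)$, and (A.5) yields
$$
\sum_{i,m}a_i^2g_{im}\sim\pi K,\qquad\sum_ia_i^2v_{i-1}\sim\frac{\pi K}2,\qquad\sum_{|m|\le n}\frac{v_{nm}}{\beta_m}\sim\frac{\pi K}2. \tag{A.7}
$$

**Step 2. Upper bound on the small ball probability.** Let $H=-\log P(\tilde W\le x)$. We show that
$$
H\ge\{1-o(1)\}\pi K/4. \tag{A.8}
$$
We may assume $H\le K$. Let $f_i$ be the conditional density of $U_i$ given the past under $P(\cdot\mid\tilde W\le x)$. Put $H_i=\int f_i\log f_i$. The chain rule gives $\sum_iEH_i=H$.

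Generate pairs $(U_i,U_i')$ successively. Given all earlier pairs, draw them from a maximal coupling of $f_i$ and the uniform density. Then $(U_i)$ has the conditioned law, while each $U_i'$ is uniform and independent of all earlier pairs. By the Pinsker and Cauchy–Schwarz inequalities,
$$
\sum_i\Pr(U_i\ne U_i')\le\sqrt{nK}.
$$

Let $V_{im}=\sum_{l\le i}a_lg_{lm}\phi_m(U_l')$. This is a martingale in $i$, with $EV_{im}^2=v_{im}$. Since $\alpha_m\le2t\lambda_m$,
$$
\frac{\pi K}4=tx\ge\frac12\sum_m\beta_mS_m^2\ge\sum_{|m|\le n}\Big(V_{nm}S_m-\frac{V_{nm}^2}{2\beta_m}\Big). \tag{A.9}
$$
Put $\psi_i=a_i\sum_mV_{i-1,m}\phi_m$. The martingale property gives
$$
E\sum_mV_{nm}S_m=\sum_iE\psi_i(U_i)+\sum_{i,m}a_i^2g_{im}E\{\phi_m(U_i)\phi_m(U_i')\}.
$$
Each expectation in the last sum is at least $1-8\Pr(U_i\ne U_i')$. By (A.4) and (A.7), that sum is at least $\pi K-o(K)$.

For the first sum, the entropy inequality and $\log z\le z-1$ give
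$$
\int\psi_if_i\ge-H_i-\log\int e^{-\psi_i}\ge-H_i-\int(e^{-\psi_i}-1).
$$
For fixed $u$, the variable $\psi_i(u)$ is a sum of independent centered terms, each bounded by $C\kappa$. Its variance is
$$
\sigma_i^2(u)=a_i^2\sum_mv_{i-1,m}\phi_m(u)^2=O(\kappa).
$$
Therefore $Ee^{-\psi_i(u)}-1\le\{\frac12+o(1)\}\sigma_i^2(u)$, uniformly in $i$ and $u$. Since $\int\sigma_i^2=a_i^2v_{i-1}$, (A.7) gives
$$
\sum_iE\psi_i(U_i)\ge-H-\pi K/4-o(K).
$$
Taking expectations in (A.9), we obtain
$$
\frac{\pi K}4\ge-H-\frac{\pi K}4+\pi K-\frac{\pi K}4-o(K),
$$
which is (A.8).

**Step 3. A sampler that keeps $\tilde W$ small.** Let
$$
S_{im}=\sum_{l\le i}a_l\phi_m(U_l),\qquad B_i=\sum_mg_{im}S_{im}\phi_m.
$$
Let $\tau$ be the first $i$ with $\|B_i\|_\infty>1/\log n$, and put $\tau=\infty$ if there is none. Define $Q$ by giving $U_i$ the conditional density $1-a_iB_{i-1}$ when $i\le\tau$, and the uniform density otherwise. This law is regular.

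Let $\eta_{im}$ be $a_i\phi_m(U_i)$ minus its conditional mean under $Q$, and put $M_{im}=\sum_{l\le i}g_{lm}\eta_{lm}$. For $i\le\tau$, that conditional mean equals $-a_i^2g_{i-1,m}S_{i-1,m}$. By (A.6) and induction,
$$
g_{im}S_{im}=M_{im}\qquad(i\le\tau). \tag{A.10}
$$
Regularity gives $E_QM_{im}^2\le\{1+o(1)\}v_{im}$, uniformly in $i$ and $m$.

For fixed $u$, the martingale $\sum_mM_{im}\phi_m(u)$ has increments bounded by $C\kappa$. By orthonormality, its total conditional variance is at most $Cv_n\le C\kappa$. By Freedman's inequality and (A.4), it ever exceeds $1/(2\log n)$ in absolute value with probability at most $2\exp(-c\log^5n)$. Its Lipschitz constant in $u$ is at most $Cn^2$. A union bound over a grid of mesh $n^{-3}$, together with (A.10), gives $Q(\tau\le n)\to0$.

On $\{\tau=\infty\}$, we have $S_m=M_{nm}/\beta_m$ for $|m|\le n$. Since $v_{nm}/\beta_m^2=\{1+O(\kappa)\}n/(1+\alpha_m)$,
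$$
E_Q(S_m^2;\tau=\infty)\le\{1+o(1)\}\frac n{1+\alpha_m}.
$$
The same bound holds for $|m|>n$, because then $\alpha_m=0$ and $S_{im}$ is itself a martingale under $Q$. Thus (A.5) gives $E_Q(\tilde W;\tau=\infty)\le\{1+o(1)\}x$. Also, by (A.10) and (A.7),
$$
\mathrm{KL}(Q)\le\{\tfrac12+o(1)\}\sum_ia_i^2v_{i-1}\sim\frac{\pi K}4.
$$
Applying (A.3) with $f=t\tilde W$ and $G=\mathcal E\cap\{\tau=\infty\}$, we get
$$
E_P(e^{-t\tilde W};\mathcal E)\ge\exp[-\{2+o(1)\}I_r(x)]. \tag{A.11}
$$

**Step 4. Completion of the lower tail.** For fixed $0\le z'<z$, Step 2 at level $zx$ gives
$$
E_P(e^{-t\tilde W};z'x\le\tilde W\le zx)\le\exp[-\{z'+z^{-1}-o(1)\}I_r(x)].
$$
The event $\{\tilde W>3x\}$ contributes at most $e^{-3tx}$.

Fix $\epsilon\in(0,1)$. Since $z+z^{-1}>2$ for $z\ne1$, the set $[0,3]\setminus(1-\epsilon,1+\epsilon)$ is covered by finitely many intervals $[z',z]$ with $z'+z^{-1}>2$. Their total contribution is negligible compared with (A.11). Consequently,
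$$
P\{\tilde W\le(1+\epsilon)x,\ \mathcal E\}\ge\exp[-\{1+\epsilon+o(1)\}I_r(x)].
$$
The additive error in (A.2) is $o(\sqrt x)$. Hence the same lower bound holds for $P\{W\le(1+2\epsilon)x\}$.

In the other direction, the independence in Lemma 1 gives, for large $n$,
$$
P(W\le x)P(\mathcal E)\le P\{\tilde W\le(1+\epsilon)x\},
$$
and Step 2 bounds the right side. Rescaling $x$ and letting $\epsilon\downarrow0$ proves the lower tail.

**Step 5. The upper tail.** Let $x\to\infty$. We use Theorem 1.1 of Klein and Rio (2005) in the following form. Let $Z$ be the norm of a sum of independent centered vectors in a separable Hilbert space, each of norm at most $b$. If every unit projection of the sum has variance at most $\sigma^2$, then
$$
\Pr(Z\ge EZ+z)\le\exp\{-z^2/(2\sigma^2+4bEZ+3bz)\}.
$$
For $Z=(n\tilde W)^{1/2}$, we have $b=O(1)$, $EZ=O(\sqrt n)$ and $\sigma^2=n\pi^{-2r}$. Since $x=o(n)$,
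$$
P(\tilde W>x)\le\exp[-\{1-o(1)\}\pi^{2r}x/2].
$$
This bound passes to $W$ by Lemma 1, as in Step 4.

Conversely, let $m_0=(1,\dots,1)$ and $n\theta^2=(1+\epsilon)\pi^{2r}x$. Under $Q$, let the $U_i$ be independent with densities $1+\theta a_i\phi_{m_0}$. This law is regular, and $S_{m_0}=n\theta+O_p(\sqrt n)$. Hence $Q(W>x)\to1$ by (A.1) and (A.2). Moreover, $\mathrm{KL}(Q)\sim n\theta^2/2$. Apply (A.3) with $f=0$ and let $\epsilon\downarrow0$. ∎

### A.3. Proof of Theorem 2

Applying (C3) to one row at a time shows that it also holds for functions of whole columns. Thus
$$
E\prod_{k\in\mathcal N}f(W_k)\le\{Ef(W)^\Delta\}^{q/\Delta}\qquad(f\ge0). \tag{A.12}
$$
By Theorem 1, for each fixed $z>0$,
$$
P(W\le w_-/z)=q^{-z+o(1)},\qquad P(W>zw_+)=q^{-z+o(1)}. \tag{A.13}
$$
Fix $\gamma>1$. A union bound shows that, with probability tending to one, all noise statistics lie in $[w_-/\gamma,\gamma w_+]$.

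Consider the intervals $(\gamma^l,\gamma^{l+1}]$, $l\in\mathbb Z$, that are contained in $[\gamma w_-/\vartheta,\vartheta w_+/\gamma]$. There are $O(\log\log q)$ of them. We claim that each has probability at least $q^{-\vartheta/\gamma+o(1)}$, uniformly in $l$. It suffices to check this along subsequences of three kinds.

- If $l$ is constant, the probability is bounded away from zero by weak convergence.
- If $l\to-\infty$, Theorem 1 shows that the probability is $\{1-o(1)\}P(W\le\gamma^{l+1})$, and (A.13) applies.
- If $l\to\infty$, the probability is $\{1-o(1)\}P(W>\gamma^l)$, and (A.13) applies again.

Take $f$ in (A.12) to be the indicator of the complement of one such interval. The interval then contains no noise statistic with probability at most $\exp\{-q^{\vartheta-\vartheta/\gamma+o(1)}\}$. Hence all the intervals are occupied with probability tending to one.

On these events, every adjacent ratio is at most $\gamma^4/\vartheta$. Moreover,
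$$
\vartheta w_+/\gamma^3\le W_{(1)}\le\gamma w_+,\qquad w_-/\gamma\le W_{(q)}\le\gamma^3w_-/\vartheta.
$$
Letting $\gamma\downarrow1$ completes the proof. ∎

### A.4. Proof of Theorem 3

Let $T=W_{(1)}^{1/2}$ and $\mu=ET$. Replacing one row of the noise features changes each set $\{i:R_{ik}\le u_1\}$ by at most one exchange. It therefore changes each $D_k(u)$ by $O(1)$, and $T$ by $O(n^{-1/2})$. The Efron–Stein inequality gives $\mathrm{var}(T)\le C$.

Fix $\theta\in[0,1]$. Independently of the data, put each row into a set $G$ with probability $1-\theta$, and permute the noise rows in $G$ by a uniform permutation $\sigma$. The new noise array has the same law as the old one. Mark its statistics with primes.

Fix $k$ and $u$, and write (2.1) as $D_k(u)=\sum_ib_ic_i$. The factors are bounded and $\sum_ib_i=0$. Then
$$
D_k'(u)=\sum_{i\notin G}b_ic_i+\sum_{i\in G}b_{\sigma(i)}c_i.
$$
Condition on the data. The first sum has mean $\theta D_k(u)$ and variance at most $Cn$. Given $G$, the second sum has variance at most $Cn$, by the variance formula for a linear permutation statistic. Its mean given $G$ is bounded in absolute value by $C|\sum_{i\in G}b_i|$, which has second moment at most $Cn$. Hence
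$$
E[\{D_k'(u)-\theta D_k(u)\}^2\mid\text{data}]\le Cn.
$$

Average over $u$, and take $k$ to be the feature attaining $T$ in the original array. The triangle inequality gives $E\{(W_k')^{1/2}-\theta T\}^2\le C$. Since $\mathrm{var}(T)\le C$ and the two arrays have the same law,
$$
E\min_{k\in\mathcal N}(W_k^{1/2}-z)^2\le C\qquad(0\le z\le\mu). \tag{A.14}
$$

Let $\eta=\epsilon/12$ and $z_l=\frac12\sqrt A(1+\eta)^l$ for $l\ge0$. By (A.14) and Chebyshev's inequality, outside an event of probability at most $C/(\eta^3A)$, we have $T\le\mu+\eta\sqrt A$, and every $z_l\le\mu$ is within $\eta z_l$ of some $W_k^{1/2}$.

On the remaining event, suppose that $z=W_{(j)}^{1/2}\ge\sqrt A$. Then $(1-\eta)z\le\mu$. The largest grid point $z_l\le(1-\eta)z$ supplies a value $W_k^{1/2}$ in $[(1-3\eta)z,z)$. Therefore
$$
W_{(j)}/W_{(j+1)}\le(1-3\eta)^{-2}\le1+\epsilon.\qquad∎
$$

### A.5. Proof of Theorem 4

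Fix $\eta\in(0,1]$. We first show that, with probability tending to one, all adjacent ratios among the leading $\min(d_{\max}+h,q)$ noise utilities are at most $1+\eta$. In case (a), this is Theorem 2.

In case (b), fix $A>0$, and let $N_A$ count the noise statistics that are at least $A$. By weak convergence, $p_A=P(W\ge A)$ is bounded away from zero for large $n$. Taking $f(w)=\exp\{-I(w\ge A)/\Delta\}$ in (A.12) gives $Ee^{-N_A/\Delta}\le e^{-qp_A/(2\Delta)}$. Thus
$$
\Pr(N_A\le qp_A/4)\le e^{-qp_A/(4\Delta)}\to0.
$$
So $N_A>d_{\max}+h$ with probability tending to one. Apply Theorem 3 and let $A\to\infty$.

Work on the event just described. Each of the events $\{\Gamma_h(y)>1\}$ and $\{\hat{\mathcal A}_h=\mathcal A\}$ implies $y_s\ge1$, strictly for the first. When $y_s\ge1$, the ordered list consists of the signal utilities followed by the noise utilities. Every ratio in (2.3) is then within a factor $(1+\eta)^h$ of the corresponding $\rho_k(y)$. Hence $\Gamma_h(y)>(1+\eta)^{2h}$ implies $\hat{\mathcal A}_h=\mathcal A$, and $\hat{\mathcal A}_h=\mathcal A$ implies $\Gamma_h(y)\ge(1+\eta)^{-2h}$. Taking $\eta$ small proves both limits.

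Finally, $\Gamma_{h+1}(y)>1$ implies $y_s>1$, so that $y$ is nonincreasing. In the identity
$$
h\{\rho_k(y)-1\}=\frac{y_k-y_{k+h}}{h^{-1}(y_{k+1}+\dots+y_{k+h})},
$$
the right side is nondecreasing in $h$ for every $k$. At $k=s$, it equals $y_s-1$ for every $h$. So if $s$ is the unique maximizer for window $h+1$, it is the unique maximizer for window $h$. ∎

### A.6. Proof of Corollary 1

For $r=1$, Condition (C2) holds with probability tending to one. Transform the continuous variables to have uniform marginals. Let $e_k$ be the supremum error of the bivariate empirical distribution function of $X_k$ and the response. The inequality of Kiefer (1961) states that $\Pr(e_k>z/\sqrt n)\le Ce^{-z^2}$. Hence $\max_{k\in\mathcal A}e_k=O_p[\{\log(2s)/n\}^{1/2}]$.

For $r=2$, let $G_k(u)$ be the copula minus $u_1u_2$, so that $\omega_k=90\int G_k^2$. For $r=1$, let $G_k(u)=\mathrm{cov}\{\delta,I(X_k\le u)\}/\mathrm{var}(\delta)^{1/2}$, so that $\omega_k=\int G_k^2$. In both cases $G_k$ is Lipschitz with a uniform constant, and the $j$th order statistic of each continuous coordinate is within $e_k$ of $j/n$. Therefore $|D_k(u)/n-G_k(u/n)|\le Ce_k$. By (2.2),
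$$
\max_{k\in\mathcal A}|\hat\omega_k^{1/2}-\omega_k^{1/2}|\le C\Big(\max_{k\in\mathcal A}e_k+n^{-1}\Big)=o_p(b_n^{1/2}).
$$
By Theorem 2, the largest noise utility is $\{1+o_p(1)\}b_n$. The sample and population margins thus have ratio $1+o_p(1)$, which proves (i).

For (ii), take $y_1=\dots=y_s=c$. Then $\rho_s=1+(c-1)/h$, and $\rho_{s-j}=1+(c-1)/\{h+j(c-1)\}$ for $1\le j<\min(h,s)$. All other ratios equal 1. The margin therefore stays above a constant larger than 1 if $c>1$, and below a constant smaller than 1 if $c<1$.

For (iii), put $\theta^2=2c\log q/n$. Start from independent uniform features and an independent response. In model $k$, multiply the joint density by $1+\theta\sqrt2\cos(\pi X_k)\zeta$. Here $\zeta$ is the standardized indicator $\delta$ for $r=1$, and $\zeta=\sqrt2\cos(\pi Y)$ with $Y$ uniform for $r=2$. Then $\omega_k=cb_n$. The relative entropy of the sample from the starting law is $\{c+o(1)\}\log q$. Fano's inequality bounds the average success probability by $c+o(1)$. ∎

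## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, pp. 14–20.

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *The Annals of Mathematical Statistics* 23, pp. 193–212.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *The Annals of Probability* 26, pp. 1641–1659.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280, pp. 643–689.

Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association* 110, pp. 630–641.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *The Annals of Probability* 43, pp. 3468–3493.

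Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *The Annals of Statistics* 48, pp. 3206–3227.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174, pp. 103–131.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, pp. 849–911.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability* 3, pp. 100–118.

Gao, F. and Zhao, X. (2011). Delta method in large deviations and moderate deviations for estimators. *The Annals of Statistics* 39, pp. 1211–1240.

Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. *Journal of Business and Economic Statistics* 32, pp. 237–244.

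Karol', A., Nazarov, A. and Nikitin, Y. (2008). Small ball probabilities for Gaussian random fields and tensor products of compact operators. *Transactions of the American Mathematical Society* 360, pp. 1443–1474.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics* 11, pp. 649–660.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *The Annals of Probability* 33, pp. 1060–1077.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107, pp. 1129–1139.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, pp. 445–446.

Mogul'skii, A. A. (1974). Small deviations in a space of trajectories. *Theory of Probability and Its Applications* 19, pp. 726–736.

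Ni, L. and Fang, F. (2016). Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification. *Journal of Nonparametric Statistics* 28, pp. 515–530.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, pp. 73–79.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On exact feature screening in ultrahigh-dimensional binary classification. arXiv:2205.03831.

Xia, L. and Tang, N. (2023). Feature screening via distance correlation for ultrahigh dimensional data with responses missing at random. *Statistica Sinica*, doi:10.5705/ss.202020.0421.

Zhong, W., Zhu, L., Li, R. and Cui, H. (2016). Regularized quantile regression and robust feature screening for single index models. *Statistica Sinica* 26, pp. 69–95.
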